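# Interaction-Force Transport with Finitely Many Particles: Global Exponential Convergence below the Monte Carlo Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gladin, Dvurechensky, Mielke and Zhu showed that the maximum mean discrepancy (MMD) to a target decays like $e^{-\beta t}$ along the interaction-force transport (IFT) gradient flow. Their theorem concerns a PDE, and its bound is the same with or without transport. We extend it to a discrete-time particle scheme that inserts one target sample of weight $1/n$ and takes one gradient step per iteration. For every bounded smooth kernel, every target and every initial measure, the last iterate converges exponentially to an explicit error floor, which decreases with the strength of the transport. For a Gaussian kernel and a Gaussian mixture target, the floor is sharp up to logarithms, and the scheme reaches an MMD of $\mathrm{polylog}(n)/n$ after inserting $O(n\log n)$ particles. Without transport it stalls at order $n^{-1/2}$. The original theorem is recovered as $n\to\infty$.

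## 1 Introduction

Approximating a probability measure by finitely many weighted points is a basic step in numerical integration, data compression and generative modelling. Gradient flows of measures are a common source of algorithms for this task. A typical formulation fixes a kernel $k$ and a target $\pi$ and solves
$$\min_\mu\ \Big\{F(\mu):=\tfrac12\mathrm{MMD}^2(\mu,\pi)\Big\}.$$
The Wasserstein gradient flow of $F$, introduced by Arbel et al. (2019), can stop away from $\pi$. Gladin et al. (2024) added a reaction term and proved that the resulting IFT flow converges exponentially from every initial measure.

Their theorem leaves two questions open. First, it gives no guarantee for finitely many particles or discrete time. Their Algorithm 1 cannot have one for all initial data, since particles started at a single point never separate. Second, the proof discards the transport term, so it does not show what transport contributes.

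Later work has treated other dynamics for the MMD energy. For the Wasserstein flow, Chizat et al. (2026) proved mean-field rates for Riesz kernels, and Lin and Rigollet (2026) did so for uniform targets. Lee and Ghosal (2026) obtained uniform-in-time particle bounds for the periodic Coulomb kernel. Desai et al. (2026) added jumps for energy kernels and proved qualitative convergence and finite-time particle estimates.

For smooth kernels, Chen et al. (2025) proved a finite-particle MMD bound of Monte Carlo order, assuming a gradient-dominance condition along a noise-injected trajectory. Logarajah et al. (2026) described the local minima for the one-dimensional Gaussian kernel. Xu et al. (2022) showed that global minimizers over $n$ points have error $\mathrm{polylog}(n)/n$ for smooth kernels and light-tailed targets. Kernel thinning (Dwivedi and Mackey, 2024) and recombination (Hayakawa et al., 2022) reach comparable or better accuracy by selecting from a larger sample. We know of no earlier proof that a discretized gradient flow of $F$ reaches this accuracy from arbitrary initial data.

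Our contributions are as follows.

1. We prove global exponential convergence for the last iterate of a particle discretization of the IFT flow (Theorem 3.2). The constants are absolute, and nothing is assumed about the trajectory or about the regularity of the target.
2. We identify the error floor through a spectral quantity $V(\beta/\alpha)$ and show that this quantity gives the exact asymptotic error (Proposition 3.3). Strong transport brings the floor below the Monte Carlo error (Corollary 4.1).
3. For the flow itself, we obtain convergence in the bounded-Lipschitz norm with the same exponent. Under an injectivity condition, we improve the MMD bound to $o(e^{-\beta t})$ (Proposition 3.1).

**Notation.** $\mathcal P$ and $\mathcal M^+$ are the probability measures and the finite non-negative measures on $\mathbb R^d$. The target $\pi$ lies in $\mathcal P$, the initial measure $\mu^0$ lies in $\mathcal M^+$, and $M:=\max\{1,\mu^0(\mathbb R^d)\}$. We write $\#$ for push-forward and $\preceq$ for the order on self-adjoint operators. The norm $\|\nu\|_{\rm BL}$ is the supremum of $\int\chi\,d\nu$ over 1-Lipschitz functions with $|\chi|\le1$.

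## 2 Background

### 2.1 The IFT gradient flow of the MMD energy

The first variation of $F$ is $f_\mu:=\int k(x,\cdot)\,d(\mu-\pi)(x)$. For $\alpha,\beta>0$, the IFT gradient flow equation of $F$ is
$$\dot\mu=\alpha\operatorname{div}(\mu\nabla f_\mu)-\beta(\mu-\pi),\qquad \mu_0=\mu^0. \tag{1}$$
On $\mathcal P$ it coincides with the spherical IFT equation. Theorem 3.5 of Gladin et al. (2024) states that
$$\mathrm{MMD}(\mu_t,\pi)\le e^{-\beta t}\,\mathrm{MMD}(\mu^0,\pi). \tag{2}$$

### 2.2 Reproducing kernel Hilbert space and residual variance

Let $\mathcal H$ be the RKHS of $k$, with norm $\|\cdot\|$, so that $\mathrm{MMD}(\mu,\pi)=\|f_\mu\|$. We assume throughout that the feature map $\phi(x):=k(x,\cdot)$ is differentiable and satisfies
$$\|\phi(x)\|\le1,\qquad \|D\phi(x)\|\le 1,\qquad \|D\phi(x)-D\phi(y)\|\le|x-y|. \tag{K}$$
Any finite bounds can be reduced to these by rescaling $k$ and $x$, which only rescales $\alpha$ and the MMD. The assumption covers Gaussian kernels, inverse multiquadric kernels, and Matérn kernels of smoothness greater than 2.

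For $h\in\mathcal H$ we have $\nabla h(x)=D\phi(x)^*h$. Define
$$\psi:=\phi-\int\phi\,d\pi,\qquad \Sigma:=\int\psi\otimes\psi\,d\pi,\qquad A:=D\phi\,D\phi^*,\qquad S_\mu:=\int A\,d\mu,\qquad S:=S_\pi .$$
Then $\|\psi\|\le2$, $\operatorname{tr}\Sigma\le1$ and $0\preceq A\preceq I$. The empirical measure of $n$ independent samples has mean squared MMD $\operatorname{tr}\Sigma/n$.

Our bounds replace $\operatorname{tr}\Sigma$ by the *residual variance*
$$V(\lambda):=\lambda\operatorname{tr}\big((\lambda+S)^{-1}\Sigma\big)
=\int\min_{u\in L^2(\pi;\mathbb R^d)}\Big\{\Big\|\psi(y)+\int D\phi\,u\,d\pi\Big\|^2+\lambda\|u\|_{L^2(\pi)}^2\Big\}\,d\pi(y).$$
It measures how much of the error caused by one sample remains when the rest of the mass may be moved at cost $\lambda$. It is non-decreasing in $\lambda$ and tends to $\operatorname{tr}\Sigma$ as $\lambda\to\infty$. Similar ridge quantities govern kernel quadrature (Bach, 2017).

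## 3 IFT gradient flows with finitely many particles

### 3.1 A splitting scheme and its limit

Fix $n\ge2$ and let $Y_1,Y_2,\dots$ be independent samples from $\pi$. With $\tau:=\alpha/(\beta n)$, define
$$\begin{aligned}
\mu^{\ell-1/2}&=\big(1-\tfrac1n\big)\mu^{\ell-1}+\tfrac1n\delta_{Y_\ell},&&\text{(MMD step)}\\
\mu^{\ell}&=\big(\mathrm{id}-\tau\nabla f_{\mu^{\ell-1/2}}\big)_\#\,\mu^{\ell-1/2}.&&\text{(Wasserstein step)}
\end{aligned}\tag{3}$$
Iteration $\ell$ corresponds to time $t_\ell:=\ell/(\beta n)$. If $\mu^0$ consists of $N$ atoms, then $\mu^\ell$ consists of at most $N+\ell$ atoms.

The first line minimizes $\mathrm{MMD}^2(\mu,\delta_{Y_\ell})+(n-1)\mathrm{MMD}^2(\mu,\mu^{\ell-1})$. It is therefore the MMD step of Gladin et al. (2024), with one sample in place of $\pi$. Those authors suggested sampling new locations in this step and left it to future work. The second line is the particle update of Arbel et al. (2019).

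**Proposition 3.1 (The limiting flow).** *Equation (1) has a unique solution of the form*
$$\mu_t=e^{-\beta t}(X_{0,t})_\#\mu^0+\beta\int_0^te^{-\beta(t-s)}(X_{s,t})_\#\pi\,ds, \tag{4}$$
*where $X_{s,t}$ is the flow of the vector field $-\alpha\nabla f_{\mu_t}$. It has the following properties.*

1. *For each $t$, $\ \mathbb E\,\mathrm{MMD}(\mu^{\lfloor\beta nt\rfloor},\mu_t)=O(n^{-1/2})$.*
2. *$\|\mu_t-\pi\|_{\rm BL}\le e^{-\beta t}\big(2M+\sqrt{\alpha Mt/2}\ \mathrm{MMD}(\mu^0,\pi)\big)$.*
3. *If $S$ is injective, then $\mathrm{MMD}(\mu_t,\pi)=o(e^{-\beta t})$.*

For a Gaussian kernel, $S$ is injective whenever the support of $\pi$ has an interior point, because functions in $\mathcal H$ are analytic and vanish at infinity.

### 3.2 Global exponential convergence of the particle scheme

The constant in item 1 depends on $t$ and on $\alpha/\beta$. The main theorem is uniform in time and allows $\alpha/\beta$ to grow with $n$.

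**Theorem 3.2 (Global exponential convergence with finitely many particles).** *There is an absolute constant $C_0$ with the following property. Let $\pi\in\mathcal P$, $\mu^0\in\mathcal M^+$ and $\delta\in(0,1)$, and put*
$$\lambda:=\frac\beta\alpha,\qquad \varepsilon:=C_0\log^{5/2}\!\Big(\frac n\delta\Big)\sqrt{\frac{V(\lambda)}n+\frac1{n^2}} .$$
*Suppose that $n\ge C_0M(1+\alpha/\beta)$ and $\varepsilon\le\lambda/2$. Then for each $\ell\ge0$, with probability at least $1-\delta$,*
$$\mathrm{MMD}(\mu^\ell,\pi)\le e^{-(1-\varepsilon/\lambda)\beta t_\ell}\Big(\mathrm{MMD}(\mu^0,\pi)+C_0\sqrt{\tfrac{\log(n/\delta)}n}\Big)+\varepsilon. \tag{5}$$

For fixed $\alpha,\beta,\delta$, both hypotheses hold for all large $n$, and $\varepsilon\to0$. By Proposition 3.1, the bound (5) then becomes (2), with the same exponent and the same prefactor.

The proof uses a property of the MMD found by Arbel et al. (2019): its non-convexity under transport is at most proportional to its value. The energy is thus almost convex over time windows of length about $1/(\alpha\,\mathrm{MMD})$. Within a window we cancel most of the error of each new sample by a small virtual displacement of the recently inserted particles. These displacements form a martingale, and gradient descent tracks it. To control the last iterate we compare with earlier iterates, as Shamir and Zhang (2013) do for stochastic gradient descent, on dyadic scales as in Jain et al. (2019).

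### 3.3 Sharpness of the error floor

**Proposition 3.3.** *Let $\mu^0\in\mathcal P$.*

1. *Let $\alpha\ge0$ and $\tau\le1/3$. Then $\mathbb E\,\mathrm{MMD}^2(\mu^\ell,\pi)\le e^{-2\beta t_\ell}\mathrm{MMD}^2(\mu^0,\pi)+\operatorname{tr}\Sigma/n$ for all $\ell$, and*
$$\mathbb E\,\mathrm{MMD}^2(\mu^\ell,\pi)\ge\frac{\operatorname{tr}\Sigma}{6n(1+\alpha/\beta)}\qquad\text{for }\ell\ge n .$$
2. *Fix $\alpha,\beta>0$ and let $\ell_n\ge3n\log n$. Then $n\,\mathbb E\,\mathrm{MMD}^2(\mu^{\ell_n},\pi)\to\frac12V(\beta/\alpha)$ as $n\to\infty$.*

By item 1, the scheme cannot beat the Monte Carlo rate without transport. By item 2, $V$ is the right quantity in Theorem 3.2 for every kernel and target.

## 4 Examples

Suppose that $\pi$ satisfies a Poincaré inequality $\operatorname{Var}_\pi h\le C_P\int|\nabla h|^2d\pi$. Then $\Sigma\preceq C_PS$. If $s_1\ge s_2\ge\cdots$ are the eigenvalues of $S$, it follows that
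$$V(\lambda)\le C_P\sum_i\min\{\lambda,s_i\}. \tag{6}$$

**Corollary 4.1 (Beyond the Monte Carlo rate).** *Let $\pi$ satisfy a Poincaré inequality. The following hold for all large $n$, all $\mu^0\in\mathcal P$ and all $\ell\ge2n\log n$, with constants $c,C>0$ that depend only on $k$, $\pi$ and, in item 1, $a$.*

1. *If $s_i=O(i^{-a})$ with $a>1$, then for a suitable choice of $\alpha/\beta$,*
$$\big(\mathbb E\,\mathrm{MMD}^2(\mu^\ell,\pi)\big)^{1/2}\le C\big(n^{-1}\log^5n\big)^{a/(a+1)}.$$
2. *Let $k$ be Gaussian. Suppose that $\pi$ is not a point mass and that $\int e^{b|x|^2}d\pi<\infty$ for some $b>0$. Then, whenever $1\le\alpha/\beta\le c\,n/(\log n)^{d+5}$,*
$$c\,\frac{\beta}{\alpha n}\le\mathbb E\,\mathrm{MMD}^2(\mu^\ell,\pi)\le C(\log n)^{d+5}\frac{\beta}{\alpha n}.$$
*At the largest ratio, the root mean square MMD is $O\big((\log n)^{d+5}/n\big)$.*

**Gaussian and Gaussian mixture targets.** Item 2 covers finite mixtures of non-degenerate Gaussians, which are the distributions used in the experiments of Gladin et al. (2024). To check the Poincaré inequality, let $\bar h$ be the average of $h$ over the unit ball. Each component $\pi_i$ dominates a multiple of the uniform measure on this ball, so $\int(h-\bar h)^2d\pi_i\le C\operatorname{Var}_{\pi_i}h$. Now apply the Gaussian Poincaré inequality and sum over the components.

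**Targets given by samples.** Theorem 3.2 also applies when the target is the empirical measure $\hat\pi$ of $N\ge1/\lambda$ independent draws from $\pi$. The error is then measured against $\hat\pi$. The appendix shows that the residual variance $\hat V$ of this target satisfies
$$\mathbb E\,\hat V(\lambda)\le2V(\lambda). \tag{7}$$

## 5 Discussion

The two parts of the IFT flow play different roles once the flow is discretized. The reaction term sets the rate at which the initial measure is forgotten. The transport term sets the accuracy that is eventually reached.

The results concern scheme (3), which inserts particles, and not the fixed-size Algorithm 1 of Gladin et al. (2024). Like that algorithm, the scheme evaluates $\nabla f_\mu$ exactly. This is possible for empirical targets, and for Gaussian mixtures with a Gaussian kernel. We have not optimized the logarithmic factors, and we do not treat the regime $\varepsilon>\lambda/2$ or the KL energy.

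## A Appendix: proofs

Write $p:=1/n$ and $f^\ell:=f_{\mu^\ell}$, also for half-integer $\ell$. Let $\mathbb E_j$ denote expectation given $Y_1,\dots,Y_j$. Every iterate has mass at most $M$, so $\|f^\ell\|\le2M$. The MMD step reads
$$f^{\ell-1/2}=(1-p)f^{\ell-1}+p\,\psi(Y_\ell). \tag{8}$$

### A.1 Three lemmas

**Lemma A.1 (One gradient step).** *Let $\nu$ be a finite measure on a space $\Omega$, let $y:\Omega\to\mathbb R^d$ be measurable, and let $c\in\mathcal H$. For $v\in L^2(\nu;\mathbb R^d)$, with norm $|v|$, put $G(v):=c+\int\phi(y+v)\,d\nu$. Then*
$$\|G(v+u)-G(v)-DG(0)u\|\le|v||u|+\tfrac12|u|^2. \tag{9}$$
*Suppose $\eta\ge0$ and $\eta(\nu(\Omega)+\|G(v)\|)\le1$, and let $v^+:=v-\eta\,DG(v)^*G(v)$. Then $\|G(v^+)\|\le\|G(v)\|$, and for every $z$,*
$$|v^+-z|^2\le(1+\eta\|G(v)\|)\,|v-z|^2+\eta\big(\|G(z)\|^2-\|G(v^+)\|^2\big). \tag{10}$$

*Proof.* We have $DG(v)u=\int D\phi(y+v)u\,d\nu$. Assumption (K) gives
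$$\|G(v+u)-G(v)-DG(v)u\|\le\tfrac12|u|^2,\qquad \|(DG(v)-DG(0))u\|\le|v||u|,$$
which proves (9). It also gives $\|G(v+u)-G(v)\|^2\le\nu(\Omega)|u|^2$. With $g:=G(v)$ and $\xi:=DG(v)^*g$, expanding the square yields
$$-\|g\||u|^2\le\|G(v+u)\|^2-\|g\|^2-2\langle\xi,u\rangle\le(\|g\|+\nu(\Omega))|u|^2 .$$
The upper bound at $u=-\eta\xi$ gives $\eta|\xi|^2\le\|g\|^2-\|G(v^+)\|^2$. The lower bound at $u=z-v$ gives $2\langle\xi,z-v\rangle\le\|G(z)\|^2-\|g\|^2+\|g\||z-v|^2$. Insert both into $|v^+-z|^2=|v-z|^2+2\eta\langle\xi,z-v\rangle+\eta^2|\xi|^2$. ∎

Since $DG(v)^*h=\nabla h(y+v)$, the Wasserstein step has this form. In particular,
$$\|f^\ell\|\le\|f^{\ell-1/2}\|\qquad\text{if }3M\tau\le1. \tag{11}$$

**Lemma A.2 (Expected resolvent).** *For $\rho\ge1$ and $j\ge0$,*
$$\mathbb E\Big(\rho+\sum_{i=1}^jA(Y_i)\Big)^{-1}\preceq\Big(\rho+\frac j2S\Big)^{-1}.$$

*Proof.* Let $B\succeq I$ be fixed, and put $\tilde A:=B^{-1/2}A(Y_1)B^{-1/2}$. Then $0\preceq\tilde A\preceq I$, so
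$$\mathbb E(I+\tilde A)^{-1}\preceq I-\tfrac12\mathbb E\tilde A\preceq(I+\tfrac12\mathbb E\tilde A)^{-1}.$$
Hence $\mathbb E(B+A(Y_1))^{-1}\preceq(B+S/2)^{-1}$. Apply this to one summand at a time, conditionally on the others. ∎

The next lemma uses a self-normalized supermartingale of the kind in Bercu and Touati (2008).

**Lemma A.3 (Martingale bound).** *Let $(\xi_j)$ be a finite sequence of bounded martingale differences in a Hilbert space, and let $(e_j)$ be bounded and adapted. Fix $Q>0$ and $q\ge1$. Outside an event of probability at most $e^{-q}$, the inequality $\sum_j(|\xi_j|^2+\mathbb E_{j-1}|\xi_j|^2)\le Q$ implies*
$$\sum_{i\le j}\big(2\langle e_{i-1},\xi_i\rangle+|\xi_i|^2\big)\le\tfrac14\max_i|e_i|^2+9qQ\qquad\text{for all }j.$$
*For $e_j=\sum_{i\le j}\xi_i$, this gives $\max_j|e_j|^2\le12qQ$.*

*Proof.* Put $x_i:=\langle e_{i-1},\xi_i\rangle/(4Q)$. Since $e^{x-x^2/2}\le1+x+x^2/2$ on $\mathbb R$, the process $\exp\sum_{i\le j}(x_i-\frac12x_i^2-\frac12\mathbb E_{i-1}x_i^2)$ is a supermartingale. By Ville's inequality it stays below $e^q$ with probability at least $1-e^{-q}$. In that case the assumed inequality gives $\sum_{i\le j}x_i\le q+\max_i|e_i|^2/(32Q)$. Multiply by $8Q$ and add $\sum|\xi_i|^2\le Q$. For the last claim, the left side of the display equals $|e_j|^2$. ∎

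### A.2 The estimate on one window

For an integer $q\ge\max\{1,\log n\}$, put
$$r_0:=\sqrt{V(\lambda)/n+n^{-2}},\qquad r:=80\,q^{3/2}r_0 .$$

**Lemma A.4.** *There is an absolute constant $C_1\ge1$ with the following property. Suppose that $3M\tau\le1$, and fix $\theta>0$ and an integer $1\le T\le n$ such that*
$$r\le\min\{\lambda,\theta\},\qquad \frac1{240\max\{\lambda,\theta\}}\le\tau T\le\frac1{40\,\theta}.$$
*Outside an event of probability at most $5Te^{-q}$, if $\|f^j\|\le\theta$ for all $0\le j<T$, then*
$$\|f^T\|\le e^{-T/n}\theta+C_1r\log n .$$

*Proof.* In this proof $C$ denotes absolute constants. Note that $n\lambda=1/\tau\ge1$.

**Step 1: Lagrangian coordinates.** For $1\le j\le T$, put
$$w_j:=p(1-p)^{-j}\in[1/n,4/n],\qquad \tau_j:=\tau(1-p)^j\in[\tau/4,\tau].$$
Let $\Omega_j:=\mathbb R^d\sqcup\{1,\dots,j\}$. Let $\nu$ be the measure on $\Omega_T$ that equals $\mu^0$ on $\mathbb R^d$ and gives mass $w_i$ to the label $i$. Set $y(x):=x$ on $\mathbb R^d$ and $y(i):=Y_i$. On the deterministic Hilbert space $L^2(\nu;\mathbb R^d)$, define
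$$G_j(v):=\int_{\Omega_j}\phi(y+v)\,d\nu-(1-p)^{-j}\int\phi\,d\pi .$$
Since $(1-p)^{-j}-(1-p)^{-(j-1)}=w_j$, we have $G_j(v)=G_{j-1}(v)+w_j\psi(Y_j)$ whenever $v(j)=0$.

Scheme (3) can now be written as $\mu^j=(1-p)^j(y+v_j)_\#(\nu|_{\Omega_j})$, where
$$v_0=0,\qquad v_j=v_{j-1}-\tau_jDG_j(v_{j-1})^*G_j(v_{j-1}).$$
The displacement $v_j$ vanishes outside $\Omega_j$. Lemma A.1 applies to each step because $3M\tau\le1$.

Put $a_j:=\|G_j(v_j)\|=(1-p)^{-j}\|f^j\|$. If $\|f^j\|\le\theta$ for all $j<T$, then
$$a_0\le\theta,\qquad a_j\le\|G_j(v_{j-1})\|\le4\theta+8/n\le5\theta\quad(1\le j\le T). \tag{12}$$
It suffices to show that $a_T\le\theta+Cr\log n$ in this case.

**Step 2: compensating the new samples.** Fix $0\le s<T$ and put
$$\gamma_s:=\frac{T-s}T,\qquad\rho:=\frac{n\lambda}{\gamma_s},\qquad\sigma_s^2:=\frac{\gamma_sr^2}\lambda\le\gamma_sr .$$
For $s<j\le T$, define
$$h_j:=\Big(\rho+\sum_{i<j}A(Y_i)\Big)^{-1}\psi(Y_j),\qquad L_j:=\langle\psi(Y_j),h_j\rangle=\rho\|h_j\|^2+\sum_{i<j}|\nabla h_j(Y_i)|^2 .$$
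Let $u_j\in L^2(\nu;\mathbb R^d)$ equal $-(w_j/w_i)\nabla h_j(Y_i)$ at each label $1\le i<j$, and zero elsewhere. For every $j'\ge j$,
$$w_j\psi(Y_j)+DG_{j'}(0)u_j=w_j\rho h_j . \tag{13}$$
Both $u_j$ and $w_j\rho h_j$ are linear in $\psi(Y_j)$, with coefficients determined by $Y_1,\dots,Y_{j-1}$. They are therefore martingale differences. They satisfy
$$|u_j|^2\le\frac{16}nL_j,\qquad\|w_j\rho h_j\|^2\le\frac{16\rho}{n^2}L_j. \tag{14}$$
Define
$$U_j:=\sum_{i=s+1}^ju_i,\qquad R_j:=\sum_{i=s+1}^jw_i\rho h_i,\qquad e_j:=v_j-v_s-U_j .$$
All these objects depend on $s$, and $e_s=0$.

**Step 3: the good event.** Since $\rho\ge n\lambda$,
$$\mathbb E_{j-1}L_j\le Z_j:=\operatorname{tr}\Big(\big(n\lambda+\textstyle\sum_{i<j}A(Y_i)\big)^{-1}\Sigma\Big),$$
and $Z_j$ does not depend on $s$. Choose $q$ disjoint blocks of $b:=\lfloor(j-1)/q\rfloor$ indices below $j$. Keeping only one block in the sum increases the trace. Moreover, since $n\lambda\ge1$, $S\preceq I$ and $b+1\ge j/q$,
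$$n\lambda+\frac b2S\succeq\frac{n\lambda}2+\frac{b+1}2S\succeq\frac j{2q}(\lambda+S).$$
By Lemma A.2, the trace for one block has mean at most $2qV(\lambda)/(\lambda j)$. Markov's inequality and the independence of the blocks give
$$Z_j\le\frac{2e\,qV(\lambda)}{\lambda j}$$
outside an event of probability at most $e^{-q}$.

Next, $x_j:=\rho L_j/4$ lies in $[0,1]$, so $\mathbb E_{j-1}e^{x_j}\le\exp(2\mathbb E_{j-1}x_j)$. Hence $\sum_{j>s}L_j\le2\sum_{j>s}\mathbb E_{j-1}L_j+4q/\rho$ outside an event of probability at most $e^{-q}$. Since $1/j$ is decreasing, $\sum_{j=s+1}^T1/j\le\gamma_s(1+\log T)\le2q\gamma_s$. Together these bounds give
$$\sum_{j=s+1}^T(L_j+\mathbb E_{j-1}L_j)\le\frac{12e\,q^2\gamma_sV(\lambda)}\lambda+\frac{4q\gamma_s}{n\lambda}\le33\,q^2\,\frac{\gamma_sn}\lambda\,r_0^2 .$$

By (14), the variation bound of Lemma A.3 then holds for $(\pm u_j)$ with $Q=\sigma_s^2/(12q)$, and for $(w_j\rho h_j)$ with $Q=r^2/(12q)$. Three applications of that lemma give, for all $s<j\le T$,
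$$|u_j|,\,|U_j|\le\sigma_s,\qquad\|R_j\|\le r,\qquad\sum_{i=s+1}^j\big(|e_{i-1}-u_i|^2-|e_{i-1}|^2\big)\le\tfrac14E_s+\tfrac34\sigma_s^2, \tag{15}$$
where $E_s:=\max_{s\le j\le T}|e_j|^2$.

We have excluded one event for each $j$ and four for each $s$, of total probability at most $5Te^{-q}$. The rest of the proof is deterministic and assumes (12), and (15) for every $s$.

**Step 4: tracking the compensated configuration.** We have $G_j(v_s)=G_s(v_s)+\sum_{i=s+1}^jw_i\psi(Y_i)$. By (13), $G_j(v_s)+DG_j(0)U_j=G_s(v_s)+R_j$. Thus (9) and (15) give
$$\|G_j(v_s+U_j)\|\le b_s:=a_s+2r+|v_s|\sigma_s .$$
Apply (10) with $z=v_s+U_j$, noting that $v_{j-1}-z=e_{j-1}-u_j$:
$$|e_j|^2\le(1+5\tau\theta)|e_{j-1}-u_j|^2+\tau_j(b_s^2-a_j^2).$$
We sum this inequality. The terms with the factor $5\tau\theta$ contribute at most $10\tau\theta T(E_s+\sigma_s^2)\le\frac14(E_s+\sigma_s^2)$. With (15), we obtain for every $j$
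$$|e_j|^2+\sum_{i=s+1}^j\tau_i(a_i^2-b_s^2)_+\le\tfrac12E_s+\sigma_s^2+P_s,\qquad P_s:=\sum_{i=s+1}^T\tau_i(b_s^2-a_i^2)_+ .$$
Maximizing over $j$, and then taking $j=T$, gives
$$E_s\le2\sigma_s^2+2P_s,\qquad\sum_{i=s+1}^T\tau_i(a_i^2-b_s^2)_+\le2\sigma_s^2+2P_s. \tag{16}$$

**Step 5: the displacement is controlled by the drop in energy.** Let $a_*:=\min_{0\le j\le T}a_j$ and $\Delta:=\theta-a_*\in[0,\theta]$. Take $s=0$. Then $b_0\le\theta+2r$, so
$$P_0\le\tau T\big((\theta+2r)^2-a_*^2\big)\le4\tau T\theta(\Delta+2r)\le\tfrac1{10}(\Delta+2r).$$
Since $v_j=e_j+U_j$ and $\sigma_0^2\le r$, the first bound in (16) yields $|v_j|^2\le2E_0+2\sigma_0^2\le\Delta+7r$. Put $\Gamma:=\sqrt{(\Delta+7r)r}\le3\theta$. For every $s$ we now have $b_s-a_s\le2r+\Gamma\sqrt{\gamma_s}$, and hence
$$b_s^2-a_s^2\le C\theta\big(r+\Gamma\sqrt{\gamma_s}\big). \tag{17}$$

**Step 6: the last iterate.** Call $s$ a *record* if $a_s=\min_{s\le j\le T}a_j$. For a record $s<T$, we have $P_s\le\tau(T-s)(b_s^2-a_s^2)$. Let $s'$ minimize $a_j$ over
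$$T-\lfloor(T-s)/2\rfloor\le j\le T.$$
This range lies in $(s,T]$ and contains at least $(T-s)/2$ indices. Moreover, $s'$ is a record and $T-s'\le(T-s)/2$. The second bound in (16) gives
$$\frac{\tau(T-s)}8\,(a_{s'}^2-b_s^2)\le2\sigma_s^2+2\tau(T-s)(b_s^2-a_s^2).$$
Therefore
$$a_{s'}^2-a_s^2\le\frac{16r^2}{\lambda\tau T}+17(b_s^2-a_s^2)\le C\theta\big(r+\Gamma\sqrt{\gamma_s}\big).$$
Here we used (17) and $r^2/(\lambda\tau T)\le240r^2\max\{1,\theta/\lambda\}\le240\theta r$.

Start at a record with $a_s=a_*$ and iterate $s\mapsto s'$. We reach $T$ in at most $1+\log_2T$ steps, and $\gamma_s$ at least halves at each step. Hence
$$a_T^2\le a_*^2+C\theta r\log n+C\theta\Gamma .$$
Finally, $a_*^2\le\theta^2-\theta\Delta$ and $C\Gamma\le\Delta+7r+C^2r/4$. The terms in $\Delta$ cancel, leaving $a_T^2\le\theta^2+C\theta r\log n$. Thus $a_T\le\theta+Cr\log n$. ∎

### A.3 Proof of Theorem 3.2

Take $q:=\lceil\log(6n^3/\delta)\rceil$, $\varepsilon':=\varepsilon/2$ and $\eta:=\varepsilon'/\lambda\le1/4$. Define the decreasing sequence
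$$\theta_\ell:=e^{-(1-\eta)\ell/n}\big(\|f^0\|+45\sqrt{q/n}\big)+\varepsilon'.$$
If $C_0$ is large enough, the hypotheses imply
$$q\le4\log(n/\delta),\qquad 480\,C_1r\log n\le\varepsilon'\le\lambda,\qquad3M\tau\le1,\qquad\tau\theta_0\le\tfrac1{120}.$$
For the last inequality, use $\tau\|f^0\|\le2/C_0$, $\tau\varepsilon'\le1/n$, and $\tau\le1/(n\varepsilon)\le C_0^{-1}\log^{-5/2}(n/\delta)$.

We first show that, with probability at least $1-\delta$, $\|f^\ell\|\le\theta_\ell$ for all $\ell\le n^2$.

**The range $\ell\le n$.** Put $g_j:=(1-p)^{-j}f^j$, $w_j:=p(1-p)^{-j}$ and $N_j:=(\|g_j\|^2+1/n)^{1/2}$. By (8) and (11), $\|g_j\|\le\|g_{j-1}+w_j\psi(Y_j)\|$. Concavity of the square root gives
$$N_j\le N_{j-1}+w_j\frac{\langle g_{j-1},\psi(Y_j)\rangle}{N_{j-1}}+32n^{-3/2}.$$
The middle term is a martingale difference bounded by $8/n$. By the maximal Azuma–Hoeffding inequality, outside an event of probability at most $e^{-q}$,
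$$\max_{j\le n}\|g_j\|\le\|f^0\|+33n^{-1/2}+8\sqrt{2q/n}\le\|f^0\|+45\sqrt{q/n}.$$
This gives $\|f^\ell\|\le\theta_\ell$ for $\ell\le n$.

**The range $n<\ell\le n^2$.** We argue by induction on $\ell$. Define the deterministic quantities
$$T:=\Big\lfloor\min\Big\{n,\frac1{120\,\tau\theta_\ell}\Big\}\Big\rfloor\ge1,\qquad\theta:=\theta_{\ell-T}\in[\theta_\ell,3\theta_\ell].$$
Since $\tau n=1/\lambda$,
$$\frac1{240\max\{\lambda,\theta_\ell\}}\le\tau T\le\frac1{40\,\theta}.$$
Lemma A.4 therefore applies to the scheme started at $\mu^{\ell-T}$, conditionally on $Y_1,\dots,Y_{\ell-T}$. Outside its exceptional event, the induction hypothesis gives $\|f^\ell\|\le e^{-x}\theta+\varepsilon'/480$, where $x:=T/n=\lambda\tau T\le1$.

Put $B:=\theta_\ell-\varepsilon'$, so that $B+\lambda\ge\max\{\lambda,\theta_\ell\}$. Then
$$e^{-x}\theta=Be^{-\eta x}+\varepsilon'e^{-x}\le\theta_\ell-\frac x2(\eta B+\varepsilon')=\theta_\ell-\frac{\varepsilon'}2\,\tau T(B+\lambda)\le\theta_\ell-\frac{\varepsilon'}{480}.$$
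This closes the induction. The excluded events have total probability at most $(1+5n^3)e^{-q}\le\delta$. Since $\ell/n=\beta t_\ell$, we obtain (5) for $\ell\le n^2$.

**The range $\ell>n^2$.** Apply the bound just proved to the scheme started at $\mu^{\ell-n^2}$, conditionally on the past. This measure has mass at most $M$ and MMD at most $2M\le n$. With probability at least $1-\delta$,
$$\|f^\ell\|\le e^{-n/2}(n+45\sqrt q)+\varepsilon'\le2\varepsilon'=\varepsilon,$$
because $n\ge C_0$ and $\varepsilon'\ge\sqrt q/n$. ∎

### A.4 Proof of Proposition 3.1

Let $t\mapsto f_t\in\mathcal H$ be continuous with $\|f_t\|\le2M$. The field $-\alpha\nabla f_t$ is bounded by $2\alpha M$ and is $2\alpha M$-Lipschitz. Its flow defines $\mu_t$ through (4), and $f_{\mu_t}$ is again such a curve. By Grönwall's lemma, two curves $f,f'$ give
$$\|f_{\mu_t}-f_{\mu_t'}\|\le\alpha Me^{2\alpha Mt}\int_0^t\|f_s-f'_s\|\,ds.$$
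Picard iteration yields a unique fixed point. Differentiating (4) shows that it solves (1) when tested against bounded $C^1$ functions with bounded gradient.

*Item 1.* Constants here may depend on $\alpha,\beta,M,t$, and we consider $t_\ell\le t$. Let $\tilde\mu^\ell$ have the same weights as $\mu^\ell$, but move the initial mass by $X_{0,t_\ell}$ and the atom $Y_j$ by $X_{t_{j-1},t_\ell}$. Its random atoms are independent and have weights at most $1/n$. Its mean is a Riemann sum for (4), and $X_{s,t}$ is Lipschitz in $s$. Hence $\kappa_\ell:=\mathrm{MMD}(\tilde\mu^\ell,\mu_{t_\ell})$ satisfies $\mathbb E\kappa_\ell=O(n^{-1/2})$.

Let $d_\ell$ be the supremum of the distances between corresponding points of $\mu^\ell$ and $\tilde\mu^\ell$. For $s\in[t_{\ell-1},t_\ell]$, we have $\|f^{\ell-1/2}-f_{\mu_s}\|\le Md_{\ell-1}+\kappa_{\ell-1}+O(1/n)$. The error of one Euler step therefore satisfies
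$$d_\ell\le(1+C/n)\,d_{\ell-1}+C\kappa_{\ell-1}/n+C/n^2.$$
Thus $\mathbb Ed_\ell=O(n^{-1/2})$, which proves item 1.

*Item 2.* The curve $g_t:=e^{\beta t}f_{\mu_t}$ solves $\dot g_t=-\alpha S_{\mu_t}g_t$. Hence $\|g_t\|\le\|g_0\|$ and $\alpha\int_0^\infty\!\int|\nabla g_s|^2d\mu_s\,ds\le\frac12\|g_0\|^2$. If $\chi\in C^1$ and $|\chi|,|\nabla\chi|\le1$, the Cauchy–Schwarz inequality gives
$$e^{\beta t}\!\int\chi\,d(\mu_t-\pi)=\int\chi\,d(\mu^0-\pi)-\alpha\int_0^t\!\!\int\nabla\chi\cdot\nabla g_s\,d\mu_s\,ds\le2M+\sqrt{\alpha Mt/2}\,\|g_0\|.$$
Mollification extends this to Lipschitz $\chi$.

*Item 3.* If $\|h\|\le1$, then $|\nabla h|^2$ is bounded by 1 and is 2-Lipschitz. Thus $\|S_{\mu_t}-S\|\le2\|\mu_t-\pi\|_{\rm BL}$, which is integrable by item 2. Duhamel's formula gives, for $t\ge s$,
$$\|g_t\|\le\|e^{-\alpha(t-s)S}g_s\|+\alpha\|g_0\|\int_s^\infty\|S_{\mu_u}-S\|\,du.$$
If $S$ is injective, the first term vanishes as $t\to\infty$. Now let $s\to\infty$. ∎

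### A.5 Proof of Proposition 3.3

*Item 1.* By (8),
$$\mathbb E\|f^{\ell-1/2}\|^2=(1-p)^2\,\mathbb E\|f^{\ell-1}\|^2+p^2\operatorname{tr}\Sigma.$$
With (11), this shows that $\mathbb E\|f^\ell\|^2\le\mathbb E\|f^{\ell-1/2}\|^2\le(1-p)^{2\ell}\|f^0\|^2+p\operatorname{tr}\Sigma$.

The Wasserstein step moves each point by at most $\tau\|f^{\ell-1/2}\|$, so $\|f^\ell\|\ge(1-\tau)\|f^{\ell-1/2}\|$. With $\omega:=(1-\tau)^2(1-p)^2$ and $\ell\ge n$,
$$\mathbb E\|f^\ell\|^2\ge(1-\tau)^2p^2\operatorname{tr}\Sigma\,\frac{1-\omega^\ell}{1-\omega}\ge\frac49\,p^2\operatorname{tr}\Sigma\,\frac{1-e^{-2}}{2(p+\tau)}\ge\frac{\operatorname{tr}\Sigma}{6n(1+\alpha/\beta)} .$$

*Item 2.* Here $\lambda$ is fixed and $\tau=p/\lambda$. Define the linear recursion
$$\zeta^0:=f^0,\qquad\zeta^\ell:=(I-\tau S)\big((1-p)\zeta^{\ell-1}+p\psi(Y_\ell)\big).$$
By Taylor's formula and $\|f^{\ell-1/2}\|\le2$,
$$\|f^\ell-\zeta^\ell\|\le(1-p)\|f^{\ell-1}-\zeta^{\ell-1}\|+\tau\|S_{\mu^{\ell-1/2}}-S\|\,\|f^{\ell-1/2}\|+2\tau^2. \tag{18}$$
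The map $A$ is 2-Lipschitz in operator norm. Unrolling (3) therefore gives
$$\|S_{\mu^{\ell-1/2}}-S\|\le(1-p)^\ell+\Big\|\sum_{j\le\ell}p(1-p)^{\ell-j}(A(Y_j)-S)\Big\|_{\rm HS}+2\tau\sum_{j<\ell}(1-p)^{\ell-j}\|f^{j-1/2}\|.$$
By independence, $\|A\|_{\rm HS}^2\le d$ and the proof of item 1, the right side is $O(n^{-1/2})$ in $L^2(\mathbb P)$, uniformly over $\ell\ge n\log n$.

For $\ell>\lceil n\log n\rceil$, Theorem 3.2 with $\delta=n^{-2}$ and (8) give $\|f^{\ell-1/2}\|=O(n^{-1/2}\log^{5/2}n)$ outside an event of probability at most $n^{-2}$. The product of norms in (18) never exceeds 2, so it is $O(n^{-1}\log^{5/2}n)$ in $L^2(\mathbb P)$. Iterate (18) from $\lceil n\log n\rceil$, where the difference is at most 4. This shows that $\|f^{\ell_n}-\zeta^{\ell_n}\|=o(n^{-1/2})$ in $L^2(\mathbb P)$.

Finally,
$$n\,\mathbb E\|\zeta^{\ell_n}\|^2=o(1)+\operatorname{tr}\Big(p\sum_{i=0}^{\ell_n-1}(1-p)^{2i}(I-\tau S)^{2i+2}\,\Sigma\Big).$$
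At a spectral value $s\in[0,1]$ of $S$, the geometric sum tends to $\lambda/(2(\lambda+s))$, uniformly in $s$. The limit is therefore $V(\lambda)/2$. ∎

### A.6 Proofs for Section 4

*Proof of Corollary 4.1.* Apply Theorem 3.2 with $\delta=n^{-2}$. For $\ell\ge2n\log n$ the first term of (5) is $O(1/n)$, and the MMD never exceeds 2. Whenever the hypotheses of the theorem hold, we get
$$\mathbb E\,\mathrm{MMD}^2(\mu^\ell,\pi)\le C\varepsilon^2\le C'\log^5n\,\big(V(\lambda)/n+n^{-2}\big). \tag{19}$$

In item 1, (6) gives $V(\lambda)\le C\lambda^{1-1/a}$ for $\lambda\le1$. The hypotheses hold if $\lambda$ is a large constant multiple of $(n^{-1}\log^5n)^{a/(a+1)}$. The claim then follows from (19) and $\varepsilon\le\lambda/2$.

In item 2, write $k(x,x')=e^{-|x-x'|^2/(2\sigma^2)}$ and $z:=x/\sigma$. The functions $\varphi_m:=e^{-|z|^2/2}z^m/\sqrt{m!}$, for $m\in\mathbb N_0^d$, form an orthonormal basis of $\mathcal H$ (Steinwart and Christmann, 2008, Section 4.4). Let $J$ be a Poisson variable with mean $|z|^2$. Then
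$$\sum_{|m|=j}\varphi_m^2=\mathbb P(J=j),\qquad\partial_{z_i}\varphi_m=\sqrt{m_i}\,\varphi_{m-1_i}-z_i\varphi_m,$$
where $1_i$ is the $i$-th unit multi-index. Consequently,
$$\sum_{|m|>N}|\nabla_z\varphi_m|^2\le2\,\mathbb E\big[(J+d+|z|^2)\mathbf 1_{J\ge N}\big].$$

When $x\sim\pi$, we have $\mathbb Ee^{uJ}=\int\exp((e^u-1)|z|^2)\,d\pi<\infty$ for small $u>0$. The Cauchy–Schwarz inequality now gives $\sum_{|m|>N}\langle\varphi_m,S\varphi_m\rangle\le Ce^{-uN/2}$. Hence $\sum_{i>(N+1)^d}s_i\le Ce^{-uN/2}$.

Taking $N$ to be a large multiple of $\log n$ in (6) gives $V(\lambda)\le C\lambda\log^dn$ for $\lambda\ge1/n$. The hypotheses of Theorem 3.2 thus hold for $\lambda\ge(\log n)^{d+5}/(cn)$ with $c$ small, and (19) is the upper bound. The lower bound follows from Proposition 3.3, since $\operatorname{tr}\Sigma>0$ when $\pi$ is not a point mass. ∎

*Proof of (7).* Let $y_1,\dots,y_N$ be the atoms of $\hat\pi$. Its covariance operator is at most $\frac1N\sum_i\psi(y_i)\otimes\psi(y_i)$. Hence
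$$\hat V(\lambda)\le\lambda\sum_{i=1}^N\Big\langle\psi(y_i),\Big(N\lambda+\sum_{j\ne i}A(y_j)\Big)^{-1}\psi(y_i)\Big\rangle.$$
Take expectations using independence and Lemma A.2, and note that $N\lambda+\frac{N-1}2S\succeq\frac N2(\lambda+S)$. ∎

## References

- M. Arbel, A. Korba, A. Salim and A. Gretton. Maximum mean discrepancy gradient flow. *NeurIPS*, 2019.
- F. Bach. On the equivalence between kernel quadrature rules and random feature expansions. *JMLR* 18, 2017.
- B. Bercu and A. Touati. Exponential inequalities for self-normalized martingales with applications. *Annals of Applied Probability* 18, 2008.
- Z. Chen, T. Karvonen, H. Kanagawa, F.-X. Briol and C. J. Oates. Stationary MMD points. arXiv:2505.20754, 2025.
- L. Chizat, M. Colombo, R. Colombo and X. Fernández-Real. Quantitative convergence of Wasserstein gradient flows of kernel mean discrepancies. arXiv:2603.01977, 2026.
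- A. Desai, J. Liu, S. Roplekar and M. Rosenzweig. A jump-modified Wasserstein gradient flow for maximum mean discrepancy with energy kernels. arXiv:2610.29007, 2026.
- R. Dwivedi and L. Mackey. Kernel thinning. *JMLR* 25, 2024.
- E. Gladin, P. Dvurechensky, A. Mielke and J.-J. Zhu. Interaction-force transport gradient flows. *NeurIPS*, 2024. arXiv:2405.17075.
- S. Hayakawa, H. Oberhauser and T. Lyons. Positively weighted kernel quadrature via subsampling. *NeurIPS*, 2022.
- P. Jain, D. Nagaraj and P. Netrapalli. Making the last iterate of SGD information theoretically optimal. *COLT*, 2019.
- J. Lee and P. Ghosal. Uniform-in-time and uniform-in-temperature particle approximations of Coulomb MMD flows. arXiv:2610.15950, 2026.
- Z. Lin and P. Rigollet. Sharp convergence of Wasserstein gradient flows for spectrally nonnegative interaction energies. arXiv:2609.27008, 2026.
- T. J. Logarajah, J. Knoblauch and L. Sharrock. On the optimisation landscape of overparameterised weighted MMD. arXiv:2610.19861, 2026.
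- O. Shamir and T. Zhang. Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes. *ICML*, 2013.
- I. Steinwart and A. Christmann. *Support Vector Machines*. Springer, 2008.
- L. Xu, A. Korba and D. Slepčev. Accurate quantization of measures via interacting particle-based optimization. *ICML*, 2022.
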